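# Normalization-Free Ensemble Selective Classification: Optimal Rates and Polynomial-Time Learning under Positive Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble selective classification combines $T$ confidence scores using $N$ labeled calibration examples. Its existing guarantee fixes a normalization, allows one smoothed threshold per score, and presupposes the global minimizer of a nonconvex loss. We study the complete additive family, in which each score passes through an arbitrary nondecreasing function. This family contains every normalization and any number of learned selectors. It has infinite VC dimension and is not learnable in general. We show that **positive dependence among the scores makes it learnable**, with no smoothness, margin, norm or density condition. Under positive regression dependence and arbitrary labels, the minimax excess area under the risk-coverage curve (AURC) is $T/\sqrt N$, up to logarithmic factors. Our main result is a **polynomial-time algorithm that approaches the Bayes risk-coverage curve** whenever the probability of correctness is close to a nondecreasing function of some member of the family. Equivalently, monotone generalized additive models with an unknown, possibly discontinuous link are efficiently learnable under positive dependence. Both results extend to mixtures of deployment distributions. Under a known hardness assumption, the efficient guarantee cannot be extended to arbitrary labels.

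## 1 Introduction

A selective classifier abstains when its confidence score is low [2]. The best score varies with the classifier and the deployment distribution [3], so Zhang, Chen, Li and Sun [1] proposed learning a combination of scores from calibration data.

The scores to be combined have unrelated scales and shapes. Zhang et al. handle this with a fixed robust normalization and one learned threshold per score, and they avoid richer combinations in order to save data. Their theorem controls the exact minimizer of a smoothed, nonconvex objective within this $2T$-parameter family. Two questions remain. **Can the normalization itself be learned from a small calibration set? Can an efficient algorithm provably reach the best ensemble?**

We study both questions for the family of all sums $\sum_t g_t(s_t)$ with nondecreasing $g_t$. Some assumption is needed: if $s_2=-s_1$, this family contains every step function of $s_1$. In that example, however, one score rises exactly when the other falls, whereas confidence scores are designed to rise together. **A classical formalization of rising together is enough for both statistical and computational learning.** Our contributions are:

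- **Identifying** a label-free boundary condition, with parameter $L$, that governs the problem. Positive regression dependence gives $L=2T$ (Sec. 3.1).
- **Determining** the minimax excess AURC, which is $\sqrt{LT/N}$ up to logarithms for every $L\ge 2T$ (Theorems 3 and 5).
- **Designing** a polynomial-time learner for monotone additive models with an unknown monotone link. Its cost does not depend on any Lipschitz constant, weight size or margin, and it tolerates inverse-polynomial misspecification (Sec. 3.2, Theorem 4).
- **Showing** that positive dependence alone does not make the problem tractable for arbitrary labels, under a known hardness assumption (Theorem 5).

## 2 Technical Background & Related Work

**Setup and evaluation metrics** The classifier is fixed. For a deployment example, let $Y\in\{0,1\}$ indicate that its prediction is correct, and let $s=(s_1,\dots,s_T)$ be its base scores. Given a scorer $S$ and a coverage $c\in(0,1]$, the acceptance probability $a_{S,c}$ equals $1$ above a threshold of $S$, equals $0$ below it, is constant at the threshold, and has mean $c$. Put
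$$G_S(c)=\mathbb E[a_{S,c}(1-Y)],\qquad \mathrm{AURC}(S)=\int_0^1\frac{G_S(c)}{c}\,dc .$$
The ratio $G_S(c)/c$ is the selective risk. Hats denote the same quantities under the empirical distribution. The *Bayes scorer* $\eta(s)=\Pr(Y=1\mid s)$ minimizes $G_S(c)$ at every $c$ among all functions of the scores [21].

**Generalization for rank-based metrics** Zhou et al. [4] study AURC estimation for one scorer. Zhang et al. [1] obtain excess AURC $\widetilde O(\sqrt{T/N})$ plus a smoothing bias for their parametric family, assuming regular score distributions. Clémençon et al. [5] treat general rank criteria over VC-type classes. Our family has infinite VC dimension as soon as $T\ge2$, so these results do not cover it.

**Learning additive models** The closest algorithmic result is due to Kalai [6]. He learns generalized additive models with an unknown monotone link under any input distribution, in time polynomial in the Lipschitz constant of the link and the total variation of the components. For monotone components, we remove both parameters and require a dependence condition instead. Theorem 5 shows that they cannot be removed for free.

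For a *linear* index, efficient algorithms are known with Lipschitz links [7, 8] and with general monotone links under Gaussian inputs [9]. Recent omniprediction results concern matching losses and norm-bounded linear comparators [10]. The statistical literature on additive models assumes smoothness [11], or a known link together with conditions on the input density [12, 13]. To our knowledge, no earlier polynomial-time guarantee under positive dependence allows both arbitrary monotone components and an arbitrary monotone link.

**Tools we build on** Our dependence condition is the one used by Benjamini and Yekutieli for multiple testing [14], and Proposition 2 resembles their telescoping argument. We use determinant-based outlier removal [15], total sensitivity [16], the accounting behind filtering in robust statistics [17], and boosting on the level sets of a predictor [6, 18]. The main new step is Lemma 8, a total sensitivity bound for the monotone additive cone that is only polylogarithmic in the number of bins.

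## 3 Our Method: Normalization-Free Ensembles

### 3.1 Problem formulation

We assume that each $s_t$ has a continuous distribution function $F_t$. A score with atoms can be replaced by its randomized rank, which only enlarges the family below and preserves the dependence condition in Proposition 2. The ranks $U_t=F_t(s_t)$ are uniform and determine $s$ almost surely, so we identify functions of $s$ with functions of $U$. Define
$$\mathcal S=\Big\{u\mapsto\sum_{t=1}^T g_t(u_t)\ :\ g_t:\mathbb R\to\mathbb R\text{ bounded and nondecreasing}\Big\}.$$
The family is the same whether it is written in ranks or in raw scores. It contains both ensemble families of [1] with nonnegative weights, under every monotone normalization. There is no common bound on the $g_t$, and unbounded components are limits of their truncations.

Let $\mathcal A$ consist of the sets $\{S>\mu\}$ and $\{S\ge\mu\}$ with $S\in\mathcal S$ and $\mu\in\mathbb R$. This class is closed under translation. Write
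$$\partial_bA=\{u:\ u+b\mathbf 1\in A,\ u-b\mathbf 1\notin A\}.$$

**Assumption 1** (Thin boundaries)**.** *For a known integer $L\ge2$, we have $\Pr(U\in\partial_bA)\le Lb$ for all $A\in\mathcal A$ and $b>0$.*

A law on $\mathbb R^T$ is *positively regression dependent* (PRDS) if, for each $t$, the conditional law of the other coordinates given $s_t=v$ is stochastically nondecreasing in $v$. Examples include independent scores, Gaussian copulas with nonnegative correlations, and multivariate totally positive laws [14]. A joint density need not exist.

**Proposition 2** (Positive dependence gives thin boundaries)**.** *If the law of $s$ is a mixture of $m$ PRDS laws, with arbitrary weights, then Assumption 1 holds with $L=2mT$.*

For the computational result, we measure misspecification by
$$\zeta=\inf\big\{\mathbb E|\eta-\psi(S)|\ :\ S\in\mathcal S,\ \psi:\mathbb R\to[0,1]\text{ nondecreasing}\big\}.$$
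In particular, $\zeta=0$ if some member of $\mathcal S$ determines $\eta$ monotonically.

### 3.2 Ensemble scorers and our algorithm

**Binning** Take $n$ points, with $n$ divisible by $k=2^\ell$. Let $z_{it}=\lceil k\,\mathrm{rank}_{it}/n\rceil$, where $\mathrm{rank}_{it}$ is the rank of point $i$ under score $t$. Each of the $k$ bins of a score then holds exactly $n/k$ points.

Let $V$ be the space of additive functions $\sum_tg_t(z_t)$ on $[k]^T$. Its dimension is at most $d=Tk$. Let $\mathcal C\subset V$ be the cone in which every $g_t$ is nondecreasing. Arguments outside $[k]$ are clamped to $[k]$.

**Why is binning not enough?** Binning misrepresents about an $L/k$ fraction of the points. Without a norm bound, those points can dominate every linear statistic. Generic filtering in dimension $d$ may discard about $d$ good points per bad one. The resulting loss bound, $(L/k)\cdot Tk$, does not improve as the grid is refined.

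We show that the relevant exchange rate is much smaller than $d$. For $R\subset[n]$ and $i\in R$, define
$$\|S\|_R=\frac1n\sum_{j\in R}|S(z_j)|,\qquad \mathrm{sen}_R(i)=\max\{|S(z_i)|:\ S\in\mathcal C,\ \|S\|_R\le1\}.$$
This *sensitivity* is computed by two linear programs. After mild pruning, its total grows only polylogarithmically in $k$.

Let $\phi_i\in\{0,1\}^d$ be the one-hot encoding of $z_i$. The *leverage* of $i$ in $R$ is $\phi_i^\top(\sum_{j\in R}\phi_j\phi_j^\top)^+\phi_i$. The *dyadic intervals* of $[k]$ are those obtained by repeated halving. The parameters $h,\rho,\beta,M,\gamma,k,n$ are set in App. A.3. All arbitrary choices below follow a fixed deterministic rule.

> **Algorithm 1** Cores of a set $B\subset[n]$ (uses no labels)
>
> Start with $R=B$ and charges $\chi_i=0$. For $r=1,\dots,M$:
> 1. Apply the following rules until none applies.
>    - (P1) Remove a point with $\chi_i\ge1$.
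>    - (P2) If, for a score $t$ and a dyadic interval $I$, the set $\{i\in R:z_{it}\in I\}$ is nonempty and has fewer than $\rho|I|n/k$ points, remove it.
>    - (P3) Remove a point whose leverage in $R$ exceeds $\beta/n$.
> 2. Output the core $R_r=R$.
> 3. Add $\mathrm{sen}_R(i)/\beta$ to $\chi_i$ for each $i\in R$.

**The dictionary** Write $\langle v,v'\rangle=\frac1n\sum_iv_iv'_i$, with norm $\|\cdot\|_2$. Given $p\in[0,1]^n$, form the buckets $B_\theta=\{i:\theta\le p_i<\theta+h\}$ for $\theta=0,h,\dots,1$.

For each core $R$ of each bucket, take an orthogonal basis of $\{(S(z_i)\mathbf 1_{i\in R})_i:S\in V\}$. Scale its vectors by powers of two so that their norms lie in $[1/2,1]$. These vectors and their negatives form the dictionary $\mathcal D(p)$.

> **Algorithm 2** Normalization-free ensemble learning
>
> **Fit**, on $n$ points with labels $y\in\{0,1\}^n$:
> 1. Set $p=0$.
> 2. While some $v\in\mathcal D(p)$ has $\langle y-p,v\rangle\ge3\gamma/2$, replace $p$ by $p+\gamma v$ clipped to $[0,1]^n$. Make at most $Q=\lfloor\gamma^{-2}\rfloor$ updates.
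>
> **Score**, given $N=n-1$ calibration examples:
> 1. Once, multiply each label by an independent fair bit and draw $J$ uniformly from $[n]$.
> 2. For a query $s$, insert $(s,0)$ at position $J$, run Fit, and return $\widehat p(s)=2p_J$.

The algorithm accesses the scores only through comparisons. It is therefore invariant under strictly increasing renormalizations.

### 3.3 Theoretical analysis

Below, $C$ and $c_0$ denote positive absolute constants. Put $\omega(x)=\int_0^1\min\{1,x/c\}\,dc$. This function is concave and equals $x(1+\log(1/x))$ for $x\le1$.

**Theorem 3** (Near-parametric rate for arbitrary labels)**.** *Under Assumption 1, let $\widehat S$ minimize the empirical AURC over $\mathcal S$. With probability at least $1-\delta$,*
$$\mathrm{AURC}(\widehat S)\le\inf_{S\in\mathcal S}\mathrm{AURC}(S)+C\sqrt{\frac{LT\log^5(3N/\delta)}{N}} .$$

**Theorem 4** (Bayes risk-coverage curve in polynomial time)**.** *Let $0<\varepsilon<1$. Algorithm 2 uses at most $(LT/\varepsilon)^C$ labeled examples and evaluates $\widehat p$ in time $(LT/\varepsilon)^C$. If Assumption 1 holds and $\zeta\le(\varepsilon/(LT))^C$, then*
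$$\mathbb E|\widehat p(s)-\eta(s)|\le\varepsilon ,$$
*where the expectation includes the calibration data and the algorithm's random bits. Consequently,*
$$\mathbb E\sup_c\,[G_{\widehat p}(c)-G_\eta(c)]\le\varepsilon,\qquad \mathbb E\,\mathrm{AURC}(\widehat p)\le\mathrm{AURC}(\eta)+\omega(\varepsilon).$$

**Theorem 5** (Lower bounds)**.**

*(i) Let $T\ge7$ and $m,N\ge1$. For every learner, with any form of output scorer $\widehat S$, there is a distribution with $\zeta=0$, whose score law is a mixture of $m$ PRDS laws, such that*
$$\mathbb E\,\mathrm{AURC}(\widehat S)-\inf_{S\in\mathcal S}\mathrm{AURC}(S)\ge c_0\min\{1,\,T\sqrt{m/N}\}.$$

*(ii) Under Daniely's assumption on refuting random XOR formulas [19], no polynomial-time learner attains excess AURC at most $c_0$ over $\mathcal S$, with probability $2/3$, for all PRDS score laws and arbitrary labels.*

These results have three consequences.

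1. Under PRDS, the minimax rate is $\widetilde\Theta(T/\sqrt N)$. Learning every normalization costs a factor $\widetilde O(\sqrt T)$ relative to the bound of [1], with no smoothing bias and no change in the exponent of $N$.
2. Taking $m=\lfloor L/(2T)\rfloor$ shows that Theorem 3 is also tight in $L$. Letting $m\to\infty$ shows that no distribution-free guarantee exists, even when $\zeta=0$.
3. When the model is nearly correct, Theorem 4 competes with every function of the scores, at all coverages, without an optimization oracle.

## 4 Examples

**Conditionally independent scorers** Suppose the scores are independent given $Y$ and each has a nondecreasing likelihood ratio. The log-odds of correctness are then monotone and additive, so $\zeta=0$ by truncation. The score law is a mixture of two product laws, so $L=4T$.

**Strongly correlated scorers** A Gaussian copula with nonnegative correlations has $L=2T$. This holds however ill-conditioned the correlation matrix is and however heavy-tailed the marginals are. Theorem 4 allows any monotone link, including a jump from mostly wrong to mostly correct predictions.

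**Distribution shift** Suppose deployment data mix clean, corrupted and out-of-distribution inputs, and the scores are PRDS within each group. Then $L=6T$. The learner needs neither group labels nor group proportions.

## 5 Conclusion

Positive dependence among confidence scores can replace the normalization, smoothing and norm constraints previously used to analyze their ensembles. It gives the full monotone additive family a near-parametric minimax rate. When that family nearly contains the ideal ranking, it also makes the Bayes risk-coverage curve learnable in polynomial time.

## 6 Limitations

The estimator in Theorem 3 is not efficient. The exponent in Theorem 4 is large and has not been optimized, so Algorithm 2 establishes tractability and is not yet a practical method. Its output need not lie in $\mathcal S$, and it refits for each query. Attaining the minimax rate efficiently when $\zeta=0$ remains open. We report no experiments and have not tested Assumption 1 on benchmark scores.

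## A Technical Details of the Proposed Method

### A.1 Risk-coverage curves

**Lemma 6.**

*(i) If two curves with values in $[0,c]$ satisfy $G(c)\le G'(c)+x$ for all $c$, then the AURC of the first exceeds that of the second by at most $\omega(x)$.*

*(ii) For every bounded scorer $p$, we have $G_p(c)\le G_\eta(c)+\mathbb E|p-\eta|$.*

*(iii) Let $H$ be an event of probability $c_H$, and let $a\in[0,1]$ have mean $c$. Put $\mathrm{FP}=\mathbb E[a\mathbf 1_{H^c}]$, $\mathrm{FN}=\mathbb E[(1-a)\mathbf 1_H]$ and $\mathrm{err}=\mathrm{FP}+\mathrm{FN}$. Then*
$$\mathrm{FP}-(c-c_H)_+=\min\{\mathrm{FP},\mathrm{FN}\}=\tfrac12(\mathrm{err}-|c-c_H|).$$

*Proof.* For (i), the difference of selective risks is at most $\min\{1,x/c\}$. For (ii), $a_{p,c}$ maximizes $\mathbb E[ap]$ among acceptance probabilities of mean $c$. Hence
$$\mathbb E[(a_{\eta,c}-a_{p,c})\eta]\le\mathbb E[(a_{\eta,c}-a_{p,c})(\eta-p)]\le\mathbb E|\eta-p|.$$
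Part (iii) follows from $\mathrm{FP}-\mathrm{FN}=c-c_H$. □

### A.2 Proof of Proposition 2

Fix a mixture component $P'$ of weight $\pi$, a coordinate $t$ with unit vector $\mathbf e_t$, and a Borel upper set $A$. The ranks are almost surely invertible, nondecreasing functions of the scores, so $U$ is PRDS under $P'$. Therefore
$$\varphi(v,u)=P'\big((v,U_{-t})\in A\mid U_t=u\big)$$
is nondecreasing in $v$, and nondecreasing in $u$ on a set of full measure. Extend it to all real $u$ by taking the supremum over points of that set that are at most $u$, with $\sup\emptyset=0$. Then $\Phi(u)=\varphi(u,u)$ is nondecreasing with values in $[0,1]$.

Under the measure $\pi P'$, the variable $U_t$ has a density $f\le1$, because it is uniform under the mixture. Thus
$$\pi\big[P'(U+b\mathbf e_t\in A)-P'(U\in A)\big]=\int f(u)[\varphi(u+b,u)-\varphi(u,u)]\,du\le\int_{\mathbb R}[\Phi(u+b)-\Phi(u)]\,du\le b .$$
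The same holds for every translate of $A$. Move from $U-b\mathbf 1$ to $U+b\mathbf 1$ one coordinate at a time, and sum over the $m$ components. This gives $\Pr(U\in\partial_bA)\le2mTb$. □

### A.3 Parameters

Set $h=1/\lceil80/\varepsilon\rceil$ and, as functions of $\ell\ge1$,
$$\rho=\frac{h^2}{T(\ell+1)},\qquad D=\frac{21LT\ell}{\rho},\qquad \Gamma=\frac{9D^2}{\rho}.$$
Choose the least $\ell$ such that $k=2^\ell\ge8L\Gamma/h^4$. Since $\Gamma=O(L^2T^5\ell^5/h^6)$, both $k$ and $\Gamma$ are polynomial in $LT/\varepsilon$. With $d=Tk$, set
$$M=\lceil2d^2\log(nT)\rceil,\qquad \beta=\frac{M\Gamma}{h^2},\qquad \gamma=\frac{h}{4\lceil\sqrt{d\beta}\rceil},\qquad W=\frac{4dM}{h}.$$
There are at most $2/h$ buckets, so $|\mathcal D(p)|\le W$.

Finally, let $n$ be the least multiple of $k$ with
$$n\ge\beta,\qquad \Delta(n,h)\le1/k,\qquad n\gamma^2/2\ge(Q+2)\log W+\log(2/h),\tag{A.1}$$
where $\Delta$ is defined in Lemma 7. The quantities $\beta,\gamma^{-1},Q,W$ are polynomial in $LT/\varepsilon$ and $\log n$. Hence $n$ is polynomial in $LT/\varepsilon$.

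## B Proofs for Theoretical Results

### B.1 The statistical upper bound

**Lemma 7** (Uniform deviation)**.** *Under Assumption 1, with probability at least $1-\delta$, for all $A\in\mathcal A$ and $\xi\in\{1,1-Y\}$,*
$$|(P_N-P)(\xi\mathbf 1_A)|\le\Delta(N,\delta):=C\sqrt{LT\log^3(3N/\delta)/N}.$$

#### B.1.1 Proof of Theorem 3

Work on the event of Lemma 7. Each $a=a_{S,c}$ is a convex combination of two indicators from $\mathcal A$. Put $\widehat c=P_Na$. Then $|\widehat c-c|\le\Delta$, and $\widehat G_S(\widehat c)=P_N[a(1-Y)]$ is within $\Delta$ of $G_S(c)$.

Since $\widehat G_S$ is 1-Lipschitz, $|\widehat G_S(c)-G_S(c)|\le2\Delta$ for all $S$ and $c$. Lemma 6(i) and empirical optimality bound the excess AURC by $2\omega(2\Delta)\le C\Delta\log(3N)$. A minimizer exists because the sample has finitely many weak orderings. □

#### B.1.2 Proof of Lemma 7

Put $\lambda=\log(3N/\delta)$. We may assume $LT\lambda\le N$, since otherwise the bound is trivial.

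We use the relative VC inequality [20, Sec. 5.1]. For a class of VC dimension at most $v\ge1$ whose members have probability at most $q$, with probability $1-\delta'$ all deviations are at most $C(\sqrt{qx}+x)$, where $x=(v\log(3N)+\log(1/\delta'))/N$.

Partition $[0,1)^T$ into cubes of side $2^{-j}$. Let $A_j^-$ be the union of the cubes whose lower corner lies in $A$, and define $A_j^+$ using upper corners. Within $[0,1)^T$,
$$A_j^-\subset A_{j+1}^-\subset A\subset A_j^+,\qquad A_j^+\setminus A_j^-\subset\partial_{2^{-j}}A .$$
Each $A_j^\pm$ is a halfspace in $T2^j$ one-hot features. So the sets $A_{j+1}^-\setminus A_j^-$ and $A_j^+\setminus A_j^-$, and their intersections with $\{Y=0\}$, form classes of VC dimension at most $CT2^j$. Their members have probability at most $L2^{-j}$.

Choose $j_*$ with $2^{j_*}\le\sqrt{LN/(T\lambda)}<2^{j_*+1}$. Then $0\le j_*\le C\lambda$. By a union bound over $j\le j_*$, all these sets have deviation at most $C\sqrt{LT\lambda/N}$. The same bound holds for $A_0^-$, which is empty or the whole cube.

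Decompose $A$ into $A_0^-$, the $j_*$ successive differences, and a remainder contained in $A_{j_*}^+\setminus A_{j_*}^-$. The remainder has true and empirical probability at most $L2^{-j_*}+C\sqrt{LT\lambda/N}$, which is $O(\sqrt{LT\lambda/N})$. Summing the terms proves the lemma. □

### B.2 The polynomial-time guarantee

Call the binned sample *thin* if, for all $S\in\mathcal C$, $\mu\in\mathbb R$ and integers $w\ge1$,
$$\#\{i:\ S(z_i-w\mathbf 1)\le\mu<S(z_i+w\mathbf 1)\}\le5Lwn/k.\tag{B.1}$$
Since $S$ takes finitely many values, the same bound then holds with $\le$ and $<$ interchanged. The next three lemmas are deterministic and assume a thin sample.

**Lemma 8** (Total sensitivity)**.** *If rule (P2) does not apply to $R$, then $\frac1n\sum_{i\in R}\mathrm{sen}_R(i)\le\Gamma$.*

**Lemma 9** (Cores)**.** *For every $B\subset[n]$, the cores have the following properties.*

*(a) $|B\setminus R_r|\le3h^2n$ for every $r$.*

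*(b) $\max_{i\in R_r}|S(z_i)|\le\beta\|S\|_{R_r}$ for every $r$ and every $S\in V$.*

*(c) For every nonnegative vector $(e_i)_{i\le n}$ with mean $\bar e$, some core $R$ satisfies*
$$\frac1n\sum_{i\in R}e_i|S(z_i)|\le\frac{2\Gamma\bar e}{h^2}\|S\|_R\qquad\text{for all }S\in\mathcal C.$$

**Lemma 10** (Stopping implies accuracy)**.** *Let $\bar\eta_i=\psi(\bar S(z_i))$, with $\bar S\in\mathcal C$ and $\psi:\mathbb R\to[0,1]$ nondecreasing. Let $\eta,p\in[0,1]^n$ satisfy*
$$\frac1n\sum_i|\eta_i-\bar\eta_i|\le\frac{h^3}{2\Gamma},\qquad |\langle\eta-p,v\rangle|\le2\gamma\quad\text{for all }v\in\mathcal D(p).$$
*Then $\frac1n\sum_i|\eta_i-p_i|\le17h$.*

#### B.2.1 Proof of Theorem 4

Fit builds at most $Q+1$ dictionaries. Each requires polynomially many linear programs and exact linear-algebra operations on $0/1$ matrices. The charges and the entries of $p$ are sums of polynomially many rationals of polynomial bit length. The running time is therefore polynomial on every input.

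For large enough $C$, the hypothesis on $\zeta$ provides $\eta_0=\psi\circ S_0$ with $\mathbb E|\eta-\eta_0|\le h^4/(4\Gamma)$. We first analyze Fit on $n$ i.i.d. examples $(U_i,y_i)$, writing $\eta_i=\eta(U_i)$.

**The sample is thin.** With probability at least $1-h$, Lemma 7 holds with $\Delta\le1/k$. Applied to single-coordinate thresholds, it gives $|z_{it}-kU_{it}|\le2$.

For $S\in\mathcal C$, put $A=\{u:S(\lceil ku\rceil)>\mu\}\in\mathcal A$. Every point counted in (B.1) lies in $\partial_{(w+2)/k}A$. This set is a difference of two nested members of $\mathcal A$. Its empirical probability is thus at most $L(w+2)/k+2/k\le5Lw/k$.

**The binned model is accurate.** Put $\bar S(z)=S_0(z/k)$ for $z\in[k]^T$, and $\bar\eta_i=\psi(\bar S(z_i))$. On the preceding event,
$$|\eta_i-\bar\eta_i|\le|\eta_i-\eta_0(U_i)|+\eta_0(U_i+\tfrac2k\mathbf 1)-\eta_0(U_i-\tfrac2k\mathbf 1).$$
The superlevel sets of $\eta_0$ belong to $\mathcal A$. Integrating Assumption 1 over their levels shows that the right side has expectation at most $h^4/(4\Gamma)+2L/k\le h^4/(2\Gamma)$. By Markov's inequality, the first hypothesis of Lemma 10 holds outside a further event of probability $h$.

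**The label noise is small.** Condition on the scores. The dictionary $\mathcal D(p)$ depends only on $p$ and the scores. Hence all dictionaries reachable within $Q$ updates, under any labels, lie in a fixed set of at most $W^{Q+2}$ vectors of norm at most one.

For each such $v$, Hoeffding's inequality gives
$$\Pr(|\langle y-\eta,v\rangle|>\gamma/2)\le2\exp(-n\gamma^2/2).$$
By (A.1), with probability at least $1-h$ none of these deviations occurs.

On that event, every eligible update has $\langle\eta-p,v\rangle\ge\gamma$. It lowers $\|\eta-p\|_2^2$ by at least $2\gamma^2-\gamma^2=\gamma^2$, and clipping cannot increase this quantity. The initial value is at most one, so no update is eligible after $Q$ updates. At termination, therefore, $|\langle\eta-p,v\rangle|\le2\gamma$ throughout $\mathcal D(p)$.

Lemma 10 and the three failure probabilities now give
$$\mathbb E\,\frac1n\sum_i|p_i-\eta_i|\le20h.\tag{B.2}$$

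**New queries.** Multiplying the labels by fair bits replaces $\eta$ by $\eta/2$, which satisfies the same hypotheses with link $\psi/2$. Apply (B.2) to $n$ such examples and an independent uniform index $J$.

Given all the scores, $J$, and the other labels, the event $y_J=0$ has probability at least $1/2$. On this event the input to Fit is exactly the one used to compute $\widehat p(U_J)$. Hence
$$20h\ge\mathbb E\Big[\big|p_J-\tfrac12\eta(U_J)\big|\,\mathbf 1_{y_J=0}\Big]\ge\tfrac14\,\mathbb E|\widehat p(s)-\eta(s)|.$$
Since $80h\le\varepsilon$, the first claim follows. Lemma 6 and the concavity of $\omega$ give the other two. □

#### B.2.2 Proof of Lemma 8 (total sensitivity)

Let $\mathcal K=\{S\in\mathcal C:\|S\|_R\le1\}$ and $\tau_w=4k/(\rho w)$. Call a dyadic interval $I$ of score $t$ *occupied* if $z_{it}\in I$ for some $i\in R$. Call it *steep* if it is occupied and some $S=\sum_{t'}g_{t'}\in\mathcal K$ has
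$$g_t(\max I)-g_t(\min I)>\tau_{|I|}.$$
Singletons are never steep.

**Few intervals are steep.** Suppose score $t$ has $q$ steep intervals of length $w$. Choose a witness in $\mathcal K$ for each, and let $S$ be their sum. Then $S\in\mathcal C$ and $\|S\|_R\le q$. All increments are nonnegative, so the $t$-th component of $S$ rises by more than $\tau_w$ on each of the $q$ intervals.

These intervals are disjoint and (P2) does not apply. They therefore contain at least $q\rho wn/k$ points of $R$ in total. Each such point satisfies
$$S(z_i+w\mathbf 1)-S(z_i-w\mathbf 1)>\tau_w .$$
At most $2qn/\tau_w=q\rho wn/(2k)$ of these points have $|S(z_i)|>\tau_w/2$. Each remaining point satisfies
$$S(z_i-w\mathbf 1)\le\tfrac{\tau_w}2<S(z_i+w\mathbf 1)\qquad\text{or}\qquad S(z_i-w\mathbf 1)<-\tfrac{\tau_w}2\le S(z_i+w\mathbf 1).$$
By (B.1), there are at most $10Lwn/k$ such points. It follows that $q\le20L/\rho$.

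**One small partition serves all of $\mathcal K$.** For each score, start from $[k]$ and repeatedly halve any steep interval. The total number of final intervals, or *leaves*, is at most $T(1+20L\ell/\rho)\le D$.

For $i\in R$, let $I_{it}$ be the leaf of score $t$ containing $z_{it}$. For $S\in\mathcal K$, put
$$S^\flat_i=\sum_tg_t(\min I_{it}),\qquad b_i=\sum_t\tau_{|I_{it}|}.$$
Occupied leaves are not steep, so $|S(z_i)-S_i^\flat|\le b_i$. A leaf of length $w$ contains at most $wn/k$ points, so $\|b\|_R\le4D/\rho$. Thus $\|S^\flat\|_R\le1+4D/\rho$.

All the vectors $S^\flat$ lie in the span of the leaf indicators in $\mathbb R^R$, which has dimension at most $D$. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $(f_j)$ be such a basis for this span under $\|\cdot\|_R$. Then
$$\mathrm{sen}_R(i)\le(1+4D/\rho)\sum_j|f_j(i)|+b_i .$$
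Summing over $R$ and dividing by $n$ gives at most $D(1+4D/\rho)+4D/\rho\le\Gamma$. □

#### B.2.3 Proof of Lemma 9 (cores)

**(b)** In a core $R$, every leverage is at most $\beta/n$. For $S\in V$ and $i\in R$, Cauchy–Schwarz gives
$$S(z_i)^2\le\frac\beta n\sum_{j\in R}S(z_j)^2\le\beta\,\|S\|_R\max_{j\in R}|S(z_j)|.$$
Maximize over $i$.

**(c)** By (b), each increment of a charge is at most one. Only points with charge below one receive an increment, so every final charge is at most two. Therefore
$$\sum_{r=1}^M\frac1n\sum_{i\in R_r}e_i\,\mathrm{sen}_{R_r}(i)\le2\beta\bar e .$$
Some term of the outer sum is at most $2\beta\bar e/M=2\Gamma\bar e/h^2$. For that core, use $|S(z_i)|\le\mathrm{sen}_R(i)\|S\|_R$.

**(a)** We show that each rule removes at most $h^2n$ points over the entire run.

*Rule (P1).* By Lemma 8, the total charge issued is at most $Mn\Gamma/\beta=h^2n$. Each point removed by this rule carries charge at least one.

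*Rule (P2).* Each pair $(t,I)$ is emptied at most once. The dyadic intervals of one score have total length $(\ell+1)k$. The loss is at most $T(\ell+1)\rho n=h^2n$.

*Rule (P3).* Consider the product of the nonzero eigenvalues of $\sum_{i\in R}\phi_i\phi_i^\top$. Up to sign it is a coefficient of an integer characteristic polynomial, so it is at least one. It is at most $(nT)^d$.

At most $d$ removals lower the rank of this matrix. Any other removal, by any rule, multiplies the product by one minus the leverage of the removed point. During a period of constant positive rank, (P3) can therefore remove at most $dn\log(nT)/\beta$ points. There are at most $d$ such periods. The total loss is at most
$$d+d^2n\log(nT)/\beta\le h^2n,$$
using the definition of $\beta$ and $n\ge\beta\ge2d/h^2$. □

#### B.2.4 Proof of Lemma 10 (stopping implies accuracy)

Fix a bucket $B_\theta$. Let $R$ be the core given by Lemma 9(c) for $e_i=|\eta_i-\bar\eta_i|$, and suppose $R$ is nonempty.

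For $S\in\mathcal C$, Lemma 9(b) gives $\|S\mathbf 1_R\|_2\le\sqrt\beta\,\|S\|_R$. Expand $S\mathbf 1_R$ in the orthogonal basis attached to $R$, which has at most $d$ vectors, each of norm at least $1/2$. This gives
$$|\langle\eta-p,S\mathbf 1_R\rangle|\le4\gamma\sqrt d\,\|S\mathbf 1_R\|_2\le h\|S\|_R .$$
Replacing $\eta$ by $\bar\eta$ costs at most $h\|S\|_R$, by the choice of core. Replacing $p$ by $\theta$ costs at most the same amount. Hence
$$\Big|\sum_{i\in R}(\bar\eta_i-\theta)S(z_i)\Big|\le3h\sum_{i\in R}|S(z_i)|\qquad\text{for all }S\in\mathcal C.\tag{B.3}$$

Let $\alpha_+$ and $\alpha_-$ be the averages over $R$ of the positive and negative parts of $\bar\eta_i-\theta$. Taking $S\equiv1$ in (B.3) gives $|\alpha_+-\alpha_-|\le3h$.

Suppose both averages are positive. Let $\mu=\max\{\bar S(z_i):i\in R,\ \bar\eta_i<\theta\}$, and put $x_i=\bar S(z_i)-\mu$. Since $\psi$ is nondecreasing, $x_i>0$ whenever $\bar\eta_i>\theta$. Also $x_i\le0$ whenever $\bar\eta_i<\theta$. Thus
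$$\sum_{R}(\bar\eta_i-\theta)x_i=\sum_{R}(\bar\eta_i-\theta)_+(x_i)_++\sum_{R}(\bar\eta_i-\theta)_-(x_i)_-\ \ge\ \alpha_+\sum_R(x_i)_++\alpha_-\sum_R(x_i)_- .$$
The inequality is Chebyshev's sum inequality: in each product, the two factors are monotone in $x_i$ in the same direction. Applying (B.3) to $\bar S-\mu\in\mathcal C$ yields $\min\{\alpha_+,\alpha_-\}\le3h$. This bound also holds if one of the averages is zero.

Consequently $\alpha_++\alpha_-\le9h$, and $\sum_R|\bar\eta_i-p_i|\le10h|R|$. There are at most $2/h$ buckets, so by Lemma 9(a) at most $6hn$ points lie outside the chosen cores. Finally $\bar e\le h$. Adding the three contributions gives $17h$. □

### B.3 The lower bounds

#### B.3.1 Proof of Theorem 5(i)

**A PRDS law.** Let $\nu=\lfloor(T-1)/3\rfloor\ge2$ and $K=\nu(\nu+1)$. Use $\nu$ main coordinates $x_t\in\{0,\dots,\nu+1\}$ and $T-1-\nu\ge2\nu$ address bits. The address can encode every integer in $[0,K]$. One coordinate is held in reserve.

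For $j\in[\nu]$, put $\lambda_j=(2j-\nu-1)/(2\nu)$ and $\pi^\pm(j)=(1\pm\lambda_j)/\nu$. The uniform law on $[\nu]$ lies stochastically between $\pi^-$ and $\pi^+$. Mix the following five parts, where $\delta_x$ is a point mass.

| Part | Weight | Main coordinates | Address |
|---|---|---|---|
| Min | $1/3$ | all $0$ | all zeros |
| Low | $1/7$ | i.i.d. $\frac12\delta_0+\frac12\pi^-$ | all zeros |
| Mid | $1/21$ | $x_t=j$ for a uniform $(t,j)\in[\nu]^2$; the others i.i.d. uniform on $\{0,\nu+1\}$ | $K-\sum_tx_t$ in binary |
| High | $1/7$ | i.i.d. $\frac12\pi^++\frac12\delta_{\nu+1}$ | all ones |
| Max | $1/3$ | all $\nu+1$ | all ones |

We verify that this law is PRDS. Given that an address bit is $0$, Min has probability at least $1/2$. Given that it is $1$, Max has probability at least $1/2$. Every nontrivial upper set therefore has conditional probability at most $1/2$ in the first case and at least $1/2$ in the second.

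Now condition on a main coordinate, $x_t=j$. Fix an upper set in the other coordinates, and let $P_j$ be its conditional probability. Its probabilities under Low and High do not depend on $j$. Call them $q$ and $q+q'$, where $q'\ge0$.

Its conditional probability under Mid lies in $[q,q+q']$. Indeed, given the special index, the other main coordinates are independent, and each is uniform on $[\nu]$ or on $\{0,\nu+1\}$. Both laws lie stochastically between the Low and High marginals, and every address lies between all zeros and all ones.

For $j\in[\nu]$, the posterior weights of Low, Mid and High are
$$\frac{1-\lambda_j}{Z},\qquad\frac{2}{3\nu Z},\qquad\frac{1+\lambda_j}{Z},\qquad\text{where } Z=2+\frac2{3\nu}.$$
Hence
$$q+q'\,\frac{1+\lambda_j}{Z}\le P_j\le q+q'\,\frac{1+\lambda_j+2/(3\nu)}{Z}.$$
Since $\lambda_{j+1}-\lambda_j=1/\nu$, we get $P_1\le\dots\le P_\nu$.

Given $x_t=0$, only Min, Low and Mid occur, and Mid has weight at most $1/7$. So $P_0\le q+q'/7\le P_1$. Symmetrically, $P_{\nu+1}\ge q+6q'/7\ge P_\nu$. The law is therefore PRDS.

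**The mixture and its labels.** Take $m$ equally weighted copies, indexed by $i=0,\dots,m-1$. In copy $i$, add $i(\nu+2)$ to every main coordinate and set the reserved coordinate to $x_0=-i\nu(\nu+2)$. Then add independent uniform noise on $[0,1/2]$ to all coordinates. Each copy is still PRDS, and the marginals are continuous. The functions below act on integer parts.

For signs $\sigma=(\sigma_{itj})\in\{\pm1\}^{m\nu^2}$, define the nondecreasing functions
$$g_t\big(i(\nu+2)+j\big)=i(\nu+2)+j+\tfrac13\sigma_{itj}\mathbf 1_{j\in[\nu]} .$$
Let $S_\sigma\in\mathcal S$ be $x_0+\sum_tg_t(x_t)$ plus the value of the address. It is below $K$ on Min and Low, and above $K$ on High and Max. On the Mid cell $(i,t,j)$ it equals $K+\sigma_{itj}/3$. Put
$$H=\{S_\sigma>K\},\qquad \eta=\tfrac12-\kappa+2\kappa\mathbf 1_H,\qquad \kappa=\tfrac14\min\{1,\nu\sqrt{m/N}\}.$$
Then $\zeta=0$ and $\mathrm{AURC}(S_\sigma)=\mathrm{AURC}(\eta)$.

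**Testing the signs.** We follow Assouad's method and draw $\sigma$ uniformly. Each Mid cell has probability $1/(21m\nu^2)$. Two sample laws differing in one sign have Kullback–Leibler divergence at most $16\kappa^2N/(21m\nu^2)\le1/21$. By Pinsker's inequality, their total variation distance is at most $1/6$.

Fix $c$, and let $\mathrm{err}_c$ be the error of $a_{\widehat S,c}$ as a classifier of $H$. Its expected error rate on each Mid cell is at least $5/12$. Hence $\mathbb E\,\mathrm{err}_c\ge5/252$.

The quantity $c_H-1/2$ is the average of the signs divided by $42$. So $\mathbb E|c_H-1/2|\le1/(42\nu)\le3/252$. By Lemma 6(iii),
$$G_{\widehat S}(c)-G_\eta(c)=\kappa\,(\mathrm{err}_c-|c-c_H|)\ge0 .$$
The expectation of this difference is at least $\kappa/252$ whenever $|c-1/2|\le1/252$. Integrating over $c$ gives expected excess AURC at least $2\kappa/252^2$. Some fixed $\sigma$ attains this bound, and $\nu\ge T/6$. □

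#### B.3.2 Proof of Theorem 5(ii)

Under his random XOR assumption, Daniely's theorem [19] implies the following for every constant $\xi>0$. No polynomial-time algorithm, given samples from an arbitrary law $\mathcal P$ on $\{0,1\}^\nu\times\{0,1\}$ for which some halfspace has error at most $\xi$, finds an efficiently computable classifier with error at most $1/3$.

Given such a law, define $T=2\nu$ scores and a label as follows, using each option with probability $1/3$:

- all scores are zero and $Y=0$;
- all scores are one and $Y=1$;
- the scores are $(x,\mathbf 1-x)$ and $Y=y$, where $(x,y)\sim\mathcal P$.

This score law is PRDS, by the argument used for address bits above. Add independent noise as before to make the marginals continuous.

Let $w$ be the weight vector of the good halfspace. For large $K$, the ensemble $\sum_t[(K+w_t)x_t+Kx_{\nu+t}]$ has positive weights. It agrees with $w\cdot x$ up to a constant on the third part, and it places the other two parts at the extremes. One of its thresholds thus predicts $Y$ with error at most $\xi$.

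Apply Lemma 6(iii) with $H=\{Y=1\}$, so that $c_H\in[1/3,2/3]$. Put $A_*=\int_0^1(c-c_H)_+\,dc/c$. At every coverage, this ensemble has $\mathrm{FP}\le\xi$ or $\mathrm{FN}\le\xi$. Its AURC is therefore at most $A_*+\omega(\xi)$.

Conversely, a scorer whose thresholds all have error at least $1/12$ has AURC at least
$$A_*+\tfrac12\int_0^1\big(\tfrac1{12}-|c-c_H|\big)_+dc=A_*+\tfrac1{288}.$$
Choose $\xi$ and $c_0$ with $\omega(\xi)+c_0<1/288$. A scorer with excess AURC at most $c_0$ then has a threshold with error below $1/12$, and hence below $1/4$ under $\mathcal P$. Repeating the learner and selecting a threshold on fresh samples yields error at most $1/3$ with high probability, in polynomial time. This contradicts Daniely's theorem. □
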